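# Optima and pairs of identical optima of the p-spin Ising model: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the formulas of de Oliveira and Fontanari for the local optima of the Ising spin glass with Gaussian $p$-spin interactions in a field $h$. For all $p\ge2$, $h\ge0$ and all energy densities, they give the exponential growth rate of the average number of optima, and of the average number of pairs of identical optima (same energy density and same magnetization) with overlap $|q|<1$. Both follow from one observation: conditioned on their means over at most two blocks of sites, the stabilities are distributed as if the sites were independent. We also prove that, for $p\ge3$ and small $h$, the overlap that dominates the average number of pairs is a discontinuous function of the energy.

**Short title:** counting optima of the $p$-spin model

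## 1 Introduction

An adaptive walk on a fitness landscape stops when no single mutation improves the fitness. The number of such stopping points, and their resemblance to one another, are basic measures of ruggedness [1]. Both can be computed for the landscape of Amitrano *et al.* [2], in which a genotype is a sequence $\mathbf s\in\{-1,1\}^N$ and its fitness is minus the $p$-spin energy [3]

$$\mathcal H(\mathbf s)=-\sum_{|I|=p}J_I\,s_I-h\sum_i s_i ,\qquad s_I=\prod_{i\in I}s_i. \tag{1}$$

Here $p\ge2$ and $h\ge0$. The couplings $J_I$, indexed by the $p$-element sets of sites, are independent centred Gaussians of variance $p!/(2N^{p-1})$. Averages are written $\langle\cdots\rangle$. A state is an *optimum* if all its stabilities

$$\Delta_i=\sum_{I\ni i}J_I\,s_I+hs_i \tag{2}$$

are positive.

Let $\mathcal N(\epsilon)$ be the number of optima with $|\mathcal H-N\epsilon|\le1$. This window replaces the customary delta function; it may be widened to any $o(N)$ without changing the proofs. Two of these optima are called *identical* if they have the same magnetization $m=N^{-1}\sum_i s_i$. Let $\mathcal M(q,\epsilon)$ be half the number of ordered pairs of identical optima with overlap $N^{-1}\sum_i s_i^1s_i^2=q$.

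The average number of optima was found for $p=2$ by Tanaka and Edwards [4] and Bray and Moore [5], and for general $p$ in zero field by Gross and Mézard [6]. De Oliveira and Fontanari [7] obtained the exponents $f$ of $\langle\mathcal N\rangle$ and $g$ of $\langle\mathcal M\rangle$ for general $p$, $h$ and $\epsilon$. They use a Fourier integral for each stability, followed by a formal saddle-point integration. For pairs they assume that the two states share all their saddle-point parameters, which is what "identical" means there. Solving the equations numerically, they found that the dominant overlap jumps as the energy varies when $p>2$ and $h$ is small.

On the rigorous side, Addario-Berry *et al.* [8] treated the first moment for $p=2$, $h=0$. McKenna and Wu [9] handle general $p$ by writing the stabilities as independent variables plus a common Gaussian term. This gives the total number of optima very quickly. Their energy-constrained count, which recovers a first-moment formula of [7], takes a further section and an appendix. For pairs the representation is not available in general, because the common part of the covariance is not positive semidefinite. Second moments for two-body interactions without a field were computed for random graphs by Gamarnik and Li [10], Dandi *et al.* [11] and Minzer *et al.* [12], with the final maximization done numerically.

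Here we prove both formulas of [7] by a single argument in real variables. We condition on the block means of the stabilities. This fixes the energies and removes the common part of the covariance, whatever its sign. What remains is a product over sites and an application of Chebyshev's inequality. The ingredients have precedents. Conditioning on block sums is the Gaussian analogue of fixing cut sizes in [10, 11], and symmetry is combined with log-concavity in [12], following [10]. The independence of a Gaussian sample mean from the deviations is classical, and the choice of shift in Lemma 1 is Cramér's.

Section 2 carries out the argument for one and two states at once. We read off $f$ in Section 3 and $g$ in Section 4, where we also prove the discontinuity for $p\ge3$ and small $h$. Section 5 comments on the scope of the results.

## 2 The formalism

Fix $n=1$ or $2$ states. For $n=2$ assume that they have the same magnetization and that their overlap tends to $q\in(-1,1)$ as $N\to\infty$.

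The *type* of site $i$ is $\sigma_i=(s_i^1,\dots,s_i^n)$. Let $\pi_\sigma$ be the fraction of sites of type $\sigma$, and $m_\sigma$ the average of the entries of $\sigma$. Then $m=\sum_\sigma\pi_\sigma m_\sigma$, and for pairs $\pi_{+-}=\pi_{-+}$. For $n=2$ we split the sites into two *blocks* according to the sign $\tau=\sigma^1\sigma^2$; their limiting fractions are $c_\pm=(1\pm q)/2$. For $n=1$ there is one block and $c=1$. In a sum over types, $\tau$ denotes the block of $\sigma$. Inequalities between vectors hold entrywise, and a scalar is identified with the constant vector in $\mathbb R^n$.

Put $\bar h=h/\sqrt p$ and define $u_i\in\mathbb R^n$ by $u_i^\alpha=p^{-1/2}\sum_{I\ni i}J_Is_I^\alpha$. All $n$ states are optima if and only if $u_i+\bar h\sigma_i>0$ for every $i$, and

$$\frac{\mathcal H(\mathbf s^\alpha)}N=-\frac1{N\sqrt p}\sum_iu_i^\alpha-hm. \tag{3}$$

The sum of $\prod_{k\in K}\tau_k$ over the $l$-element sets $K$ avoiding one or two given sites is $(\sum_k\tau_k)^l/l!+O(N^{l-1})$. Hence

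$$\langle u_i^1u_j^2\rangle=\frac{(p-1)!}{2N^{p-1}}\sum_{I\ni i,j}\ \prod_{k\in I}\tau_k=\begin{cases}\frac12\,\tau_i\,q^{p-1}+o(1),& i=j,\\[1mm] \frac{p-1}{2N}\left[\tau_i\tau_j\,q^{p-2}+o(1)\right],& i\ne j.\end{cases} \tag{4}$$

The same formula with all $\tau_k$ and $q$ replaced by $1$ gives $\langle u_i^\alpha u_j^\alpha\rangle$.

Even at finite $N$, these covariances depend only on the blocks of $i$ and $j$ and on whether $i=j$. For large $N$ the covariance of $u$ is therefore that of *independent* centred Gaussian vectors $\xi_i\in\mathbb R^n$, plus a term that is constant on each pair of blocks. In the limit the entries of $\xi_i$ have variance $\frac12$ and, for $n=2$, correlation $\tau_iq^{p-1}$.

The constant term cancels from every covariance that involves a deviation from a block mean. So the deviations of $u$ are independent of its block means and have the same law as the deviations $\xi_i-\bar\xi_{\tau_i}$ of $\xi$. Given that the block means of $u$ are $b=(b_\tau)$, the probability that all $n$ states are optima is thus

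$$F(b)=\Pr\left(\xi_i-\bar\xi_{\tau_i}+b_{\tau_i}+\bar h\sigma_i>0\ \text{ for all } i\right). \tag{5}$$

This function increases with every entry of $b$.

Write $b=a$ for $n=1$ and $b_\tau=(a_\tau+d_\tau,\ a_\tau-d_\tau)$ for $n=2$. By Prékopa's theorem [13], that marginals of log-concave functions are log-concave, $F$ is log-concave. It is also even in $d$: exchange the two states, and exchange the sites of type $+-$ with the equally many of type $-+$. Therefore

$$F(b)\le F(a). \tag{6}$$

This inequality takes the place of the symmetry assumption on the saddle point.

By (4), $a$ and $d$ are independent centred Gaussian vectors with covariances $O(1/N)$, and $N\operatorname{Cov}(a)\to\Sigma=D+L$. Here $D=\operatorname{diag}(v_\tau/c_\tau)$ is the contribution of $\xi$, and

$$\begin{aligned}&v=\tfrac12, && L=\tfrac{p-1}2 && (n=1),\\ &v_\tau=\tfrac14\left(1+\tau q^{p-1}\right), && L_{\tau\tau'}=\tfrac{p-1}4\left(1+\tau\tau'q^{p-2}\right) && (n=2).\end{aligned} \tag{7}$$

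In both cases $Lc=(p-1)Dc$, and $\Sigma$ is positive definite. To see the latter for $n=2$, consider the couplings with no site in block $-$ and those with exactly two sites there. They make independent contributions to $a$, in two different directions, each with variance of order $1/N$.

We now evaluate $F(a)$. Let $\Phi_\sigma(x)=\Pr(\xi+x+\bar h\sigma>0)$, where $\xi$ has the limiting one-site law of block $\tau$. Given one real shift per block, $\mathbf x=(x_\tau)$, set

$$\psi(\pi,a,\mathbf x)=\tfrac12(a-\mathbf x)\cdot D^{-1}(a-\mathbf x)+\sum_\sigma\pi_\sigma\ln\Phi_\sigma(x_\tau),\qquad \phi(\pi,a)=\inf_{\mathbf x}\psi\le0. \tag{8}$$

Let $w$ be the average of the entries of $\xi$, whose variance is $v_\tau$, and put $\lambda_\tau=(x_\tau-a_\tau)/v_\tau$. Completing the square gives

$$\psi=\sum_\sigma\pi_\sigma\ln\left\langle e^{\lambda_\tau w}\,\mathbf 1\{\xi+a_\tau+\bar h\sigma>0\}\right\rangle. \tag{9}$$

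On the event in (9), $w$ ranges over $(-a_\tau-\bar hm_\sigma,\infty)$. So $\psi$ is a sum of functions of one $\lambda_\tau$ each, with positive second derivative and with slope running from $-\sum_{\sigma\in\tau}\pi_\sigma(a_\tau+\bar hm_\sigma)$ to $+\infty$.

Call $(\pi,a)$ *feasible* if $\sum_{\sigma\in\tau}\pi_\sigma(a_\tau+\bar hm_\sigma)>0$ in every block, that is, if the mean stabilities are positive. In that case $\psi$ has exactly one stationary point in $\mathbf x$, a nondegenerate minimum, and $\phi$ is smooth by the implicit function theorem. Otherwise there is no stationary point and $\phi=-\infty$, by dominated convergence as the relevant $\lambda_\tau\to-\infty$.

**Lemma 1.** *If the type fractions tend to $\pi$ and $a_N\to a$, then $N^{-1}\ln F(a_N)\to\phi(\pi,a)$.*

*Proof.* Compute in two ways the probability that the independent variables $\xi_i+x_{\tau_i}+\bar h\sigma_i$ are all positive:

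$$\left\langle F(\mathbf x+\bar\xi)\right\rangle=\exp\Big[N\sum_\sigma\pi_\sigma\ln\Phi_\sigma(x_\tau)+o(N)\Big]. \tag{10}$$

Since $F$ is increasing, the left side is at least

$$F(a_N)\Pr(\mathbf x+\bar\xi\ge a_N)\ \ge\ F(a_N)\exp\left[-\tfrac N2(a-\mathbf x)\cdot D^{-1}(a-\mathbf x)-o(N)\right].$$

This holds for every $\mathbf x$, which proves the upper bound.

For the lower bound we may assume that $(\pi,a)$ is feasible. Take $a'=a-\delta$ with $\delta>0$ small, and let $\mathbf x$ minimize $\psi(\pi,a',\cdot)$. Conditioned on the event computed in (10), the sites remain independent, with bounded variances. The vanishing of the derivatives of (9) says that the conditional mean of $\mathbf x+\bar\xi$ tends to $a'$. (For $n=2$ its two entries in each block agree by symmetry.)

Let $0<\eta<\delta$. By Chebyshev's inequality, for large $N$ at least half of (10) comes from the event that every entry of $\mathbf x+\bar\xi$ is within $\eta$ of $a'$. On this event $F(\mathbf x+\bar\xi)\le F(a_N)$. Hence (10) is at most

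$$2F(a_N)\exp\left[-\tfrac N2(a'-\mathbf x)\cdot D^{-1}(a'-\mathbf x)+O(\eta)N\right],$$

and $\liminf N^{-1}\ln F(a_N)\ge\phi(\pi,a')-O(\eta)$. Let $\eta\to0$ and then $\delta\to0$. ∎

It remains to sum over the states and integrate over $a$. With $S(\pi)=-\sum_\sigma\pi_\sigma\ln\pi_\sigma$, put

$$\Gamma(\pi,a)=S(\pi)-\tfrac12\,a\cdot\Sigma^{-1}a+\phi(\pi,a). \tag{11}$$

We maximize $\Gamma$ over $a$ and over probability vectors $\pi$, subject to

$$\epsilon+\frac{c\cdot a}{\sqrt p}+hm=0\qquad\text{and, for }n=2,\qquad\sum_\sigma\pi_\sigma\tau=q,\quad\pi_{+-}=\pi_{-+}. \tag{12}$$

**Lemma 2.** *For $n=1$, $N^{-1}\ln\langle\mathcal N(\epsilon)\rangle\to\sup\Gamma$. For $n=2$, $N^{-1}\ln\langle\mathcal M(q_N,\epsilon)\rangle\to\sup\Gamma$ whenever $q_N\to q$ and $N(1-q_N)/4$ is an integer.*

The integrality condition just says that pairs of equal magnetization and overlap $q_N$ exist.

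*Proof.* There are polynomially many possible $\pi$, and each is realized by $e^{NS(\pi)+o(N)}$ choices of the states. On bounded sets the density of $a$ is $\exp[-\frac N2a\cdot\Sigma^{-1}a+o(N)]$.

For the upper bound use (6). The region $|a|>R$ contributes at most $4^Ne^{-kNR^2}$, for a constant $k>0$. Up to a polynomial factor, the rest is bounded by the supremum of the integrand over $\pi$ and $a$. Along a subsequence the maximizing points converge, and by (3) their limit satisfies (12). Apply Lemma 1 and let $R\to\infty$.

For the lower bound take $(\pi,a)$ satisfying (12). Choose realizable $\pi_N\to\pi$, and $a_N\to a$ for which the energy (3) is exactly $N\epsilon$. With probability at least $\exp[-\frac N2a\cdot\Sigma^{-1}a-o(N)]$, every entry of $b$ is within $1/N$ of $a_N$. The energies then lie in the window, and $F(b)\ge F(a_N-1/N)$. Apply Lemma 1 again. ∎

The exponents are now determined, and Lagrange multipliers put them in the form given in [7]. Define

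$$G(\mathbf x,\nu,z)=\frac{\epsilon\nu}{\sqrt p}+qz-\frac12\,\mathbf x\cdot L^{-1}\mathbf x+\frac{\nu\,c\cdot\mathbf x}{p-1}-\frac{\nu^2\,c\cdot Dc}{2p(p-1)}+\ln\sum_\sigma e^{\nu\bar hm_\sigma-z\tau}\,\Phi_\sigma(x_\tau), \tag{13}$$

where $z$ is absent for $n=1$. The matrix $L$ is singular only when $n=2$, $q=0$ and $p>2$. In that case we restrict $G$ to $x_+=x_-$ and invert $L$ on that line. The *largest stationary value* of a function is the largest of its values at real stationary points, or $-\infty$ if it has none.

**Lemma 3.** *Under the constraints (12), $\sup\Gamma$ is the largest stationary value of $G$.*

*Proof.* The function $\Gamma$ is upper semicontinuous and tends to $-\infty$ as $|a|\to\infty$. So either no point satisfying (12) is feasible, or $\Gamma$ has a feasible maximizer. At a maximizer all $\pi_\sigma$ are positive, because $S$ has infinite slope at $\pi_\sigma=0$ while the other terms are smooth. Thus $\sup\Gamma$ is the largest constrained stationary value of $\Gamma$.

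Since $\psi$ is stationary in $\mathbf x$ only at its minimum, these values are the stationary values in $(\pi,a,\mathbf x,\nu,z)$ of

$$S(\pi)-\tfrac12a\cdot\Sigma^{-1}a+\psi(\pi,a,\mathbf x)+\nu\Big(\frac\epsilon{\sqrt p}+\frac{c\cdot a}p+\bar hm\Big)+z\Big(q-\sum_\sigma\pi_\sigma\tau\Big).$$

Here $\psi$ is given by (8), and $c$, $D$, $\Sigma$ and the functions $\Phi_\sigma$ are held fixed. The constraint $\pi_{+-}=\pi_{-+}$ needs no multiplier, because $\Phi_{+-}=\Phi_{-+}$.

The variables $\pi$ and $a$ occur in separate terms and can be eliminated. Stationarity in $\pi$ gives $\pi_\sigma\propto e^{\nu\bar hm_\sigma-z\tau}\Phi_\sigma(x_\tau)$ and produces the logarithm in (13). With $\mathbf x'=\mathbf x-\nu Dc/p$, the terms containing $a$ add up to

$$-\tfrac12a\cdot\Sigma^{-1}a+\tfrac12(a-\mathbf x')\cdot D^{-1}(a-\mathbf x')+\frac\nu p\,c\cdot\mathbf x-\frac{\nu^2}{2p^2}\,c\cdot Dc .$$

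This is stationary at $a=\Sigma L^{-1}\mathbf x'$, where the first two terms equal $-\frac12\mathbf x'\cdot L^{-1}\mathbf x'$. Expanding with $L^{-1}Dc=c/(p-1)$ gives (13). In the singular case the expression is linear in $a_+-a_-$, which acts as a multiplier enforcing $x_+=x_-$, and the same computation applies on that line. ∎

If the energy is left free, the same proofs apply with the first constraint in (12) removed. This amounts to fixing $\nu=0$.

## 3 Average number of optima

For $n=1$ write $\mathbf x=\mu$. Then $\Phi_\pm(\mu)=\frac12\operatorname{erfc}(-\mu\mp\bar h)$, $D=\frac12$ and $L=(p-1)/2$. Substituting in (13), Lemmas 2 and 3 give equation (16) of [7].

**Theorem 1.** *For all $p\ge2$, $h\ge0$ and $\epsilon\in\mathbb R$, the limit $f(\epsilon)=\lim N^{-1}\ln\langle\mathcal N(\epsilon)\rangle$ exists. It is the largest stationary value in $(\mu,\nu)$ of*

$$\frac{\epsilon\nu}{\sqrt p}-\frac1{p-1}\Big(\mu^2-\mu\nu+\frac{\nu^2}{4p}\Big)-\ln2+\ln\left[e^{\bar h\nu}\operatorname{erfc}(-\mu-\bar h)+e^{-\bar h\nu}\operatorname{erfc}(-\mu+\bar h)\right]. \tag{14}$$

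*Fixing $\nu=0$ gives the exponent of the average number of optima of all energies.*

For later use we record the behaviour in a weak field. With $\xi$ a centred Gaussian of variance $\frac12$, let

$$\chi(a)=\inf_\lambda\ln\left\langle e^{\lambda\xi}\mathbf 1\{\xi>-a\}\right\rangle=\inf_k\left[k^2+\ln\tfrac12\operatorname{erfc}(k-a)\right]. \tag{15}$$

As an infimum of concave increasing functions of $a$, $\chi$ is concave and increasing. It is finite and continuous for $a>0$.

By (9), $\chi(a-\bar h)\le\phi(\pi,a)\le\chi(a+\bar h)$, and by (12), $a=-\sqrt p\,(\epsilon+hm)$. For $\epsilon<0$ Lemma 2 therefore gives

$$f=f_0+o_h,\qquad f_0(\epsilon)=\ln2-\epsilon^2-\gamma,\qquad\gamma=-\chi(\sqrt p\,|\epsilon|)\ge0. \tag{16}$$

Here and below $o_h$ is an error that vanishes at $h=0$ and tends to zero with $h$, uniformly in $q$ and for $\epsilon$ in compact subsets of $(-\infty,0)$.

## 4 Average number of pairs of optima

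For $n=2$ write $\mathbf x=(x,y)$. From (7),

$$\mathbf x\cdot L^{-1}\mathbf x=\frac{(x+y)^2+q^{2-p}(x-y)^2}{p-1},\qquad c\cdot Dc=\frac{1+q^p}4 .$$

For centred Gaussians of variance $\frac12$ and correlation $\rho$, conditioning on the first shows that $2\Pr(\xi^1>-k,\ \xi^2>-l)$ equals

$$E_\rho(k,l)=\int_{-k}^\infty\frac{dt}{\sqrt\pi}\,e^{-t^2}\operatorname{erfc}\left[-\frac{l+\rho t}{\sqrt{1-\rho^2}}\right].$$

Substituting in (13), Lemmas 2 and 3 give equations (23) and (24) of [7]. The last two terms of their equation (24) are equal, and we combine them.

**Theorem 2.** *Let $p\ge2$, $h\ge0$ and $\epsilon\in\mathbb R$, and let $q_N\to q\in(-1,1)$ with $N(1-q_N)/4$ an integer. Then the exponent $g(q,\epsilon)=\lim N^{-1}\ln\langle\mathcal M(q_N,\epsilon)\rangle$ for pairs of identical optima exists. It is the largest stationary value in $(x,y,z,\nu)$ of*

$$\begin{aligned}&\frac{\epsilon\nu}{\sqrt p}+qz-\frac1{2(p-1)}\Big[(x+y)^2+q^{2-p}(x-y)^2+(1+q^p)\frac{\nu^2}{4p}\Big]\\&\qquad+\frac\nu{2(p-1)}\big[(1+q)x+(1-q)y\big]+\ln\Xi-\ln2,\end{aligned} \tag{17}$$

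*where, with $r=q^{p-1}$,*

$$\Xi=e^{\nu\bar h-z}E_r(x+\bar h,x+\bar h)+e^{-\nu\bar h-z}E_r(x-\bar h,x-\bar h)+2e^zE_{-r}(y+\bar h,y-\bar h). \tag{18}$$

*For $q=0$ and $p>2$, one sets $x=y$ and omits the term $q^{2-p}(x-y)^2$. Fixing $\nu=0$ gives the exponent when the energies are left free.*

At the endpoints, define $g(\pm1,\epsilon)$ as the supremum of the limit points of $N^{-1}\ln\langle\mathcal M(q_N,\epsilon)\rangle$ over sequences $q_N\to\pm1$. A state has only $e^{o(N)}$ partners at such overlaps, so $g(\pm1,\epsilon)\le f(\epsilon)$. Pairing each optimum with itself gives $g(1,\epsilon)=f(\epsilon)$.

For $h=0$, Theorem 2 also holds for all pairs, whatever their magnetizations. Indeed, $F$ then depends only on the block sizes, so the symmetry used in Section 2 is automatic, and $S$ is largest at $\pi_{+-}=\pi_{-+}$.

For every $h$, identical pairs determine the exponent of the full second moment. There are $N+1$ magnetizations, so the Cauchy–Schwarz inequality gives

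$$\frac{\mathcal N(\epsilon)^2}{N+1}\le2\sum_q\mathcal M(q,\epsilon)\le\mathcal N(\epsilon)^2 .$$

Average, keep the largest term of the sum, and pass to a subsequence along which its overlap converges. This shows that $g(\cdot,\epsilon)$ attains its maximum and that

$$\lim\frac1N\ln\left\langle\mathcal N(\epsilon)^2\right\rangle=\max_{|q|\le1}g(q,\epsilon)\ \ge\ 2f(\epsilon). \tag{19}$$

As in [7], a maximizer $q_t(\epsilon)$ is called the *typical overlap*.

To study $q_t$ we need not solve the stationarity equations. It is enough to bound the three terms of (11). Put $t=|q|$. First,

$$S(\pi)\le\ln2-\sum_\tau c_\tau\ln c_\tau\le2\ln2-\frac{t^2}2 .$$

Second, by Cauchy–Schwarz, (12) and $\Sigma c=pDc$,

$$\frac12\,a\cdot\Sigma^{-1}a\ge\frac{(c\cdot a)^2}{2\,c\cdot\Sigma c}\ge\frac{2(\epsilon+hm)^2}{1+t^p}.$$

For the third term we use Nelson's hypercontractive inequality [14] in the following form. If $\xi^1,\xi^2$ are jointly Gaussian and centred, with equal variances and correlation $\rho$, then for every $U\ge0$

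$$\left\langle U(\xi^1)U(\xi^2)\right\rangle\le\left\langle U(\xi^1)^{1+|\rho|}\right\rangle^{2/(1+|\rho|)}.$$

Apply it in (9) with $U(\xi)=e^{\lambda_\tau\xi/2}\,\mathbf 1\{\xi>-a_\tau-\bar h\}$, and use the concavity of $\chi$:

$$\phi(\pi,a)\le\frac2{1+t^{p-1}}\sum_\tau c_\tau\,\chi(a_\tau+\bar h)\le\frac{2\,\chi(c\cdot a+\bar h)}{1+t^{p-1}} .$$

Adding the three bounds and comparing with (16), we find for $\epsilon<0$

$$g(q,\epsilon)\le2f_0(\epsilon)-B(t)+o_h,\qquad B(t)=\frac{t^2}2-\frac{2\epsilon^2\,t^p}{1+t^p}-\frac{2\gamma\,t^{p-1}}{1+t^{p-1}}. \tag{20}$$

This also holds at $t=1$, because $g(\pm1,\epsilon)\le f(\epsilon)$ and $\ln2>\frac12$. For $q=h=0$ all three bounds are equalities when $\pi$ is uniform and $a_+=a_-$, so that $g=2f$ there.

**Theorem 3.** *Let $p\ge3$, $q_*=10^{-1/(p-2)}$ and $0<\eta<q_*$. There is $h_0>0$ such that, for $0\le h<h_0$, every choice of the typical overlap satisfies*

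$$|q_t(-0.53)|<\eta,\qquad|q_t(-1)|>q_*,\qquad|q_t(\epsilon)|\notin[\eta,q_*]\quad\text{for }-1\le\epsilon\le-0.53 .$$

*Hence $q_t$ has a discontinuity of size at least $q_*-\eta$. For $h=0$ it jumps from $q_t=0$ to $|q_t|>q_*$.*

*Proof.* We need one value of $\chi$. At $1$, the standard normal density and distribution function are $0.24197\ldots$ and $0.84134\ldots$, with ratio $\ell\approx0.2876$. For $a=(1+\ell)/\sqrt2<0.911$, the convex function of $k$ in (15) is stationary at $k=\ell/\sqrt2$. So

$$\chi(a)=\ell^2/2+\ln(0.84134\ldots)>-0.14 .$$

Since $0.53\sqrt3>0.911$, we have $\gamma<0.14$ for all $p\ge3$ and $\epsilon\le-0.53$.

By (16), (19) and (20), $B(|q_t|)\le o_h$. For $-1\le\epsilon\le-0.53$ and $t\le q_*$,

$$B(t)\ge t^2\,(0.5-0.2-0.28)=0.02\,t^2. \tag{21}$$

This excludes $\eta\le|q_t|\le q_*$ when $h$ is small.

At $\epsilon=-0.53$ we can treat all $t\in[0,1]$. For fixed $\gamma$, the two subtracted terms in $B$ are largest at $p=3$. Moreover $(1+t^2)/(1+t^3)\le1+t^2(1-t)\le31/27$, and $2\epsilon^2\cdot31/27<0.65$. Therefore

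$$B(t)\ge\frac{t^2}{1+t^2}\Big(\frac{t^2}2-0.65\,t+0.22\Big)\ge0.004\,t^2,$$

which gives $|q_t(-0.53)|<\eta$ for small $h$.

At $\epsilon=-1$ we have $f_0\le\ln2-1<0$. For $|q|\le q_*$ and small $h$, (20) and (21) give

$$g(q,-1)\le2f_0(-1)+o_h<f(-1)=g(1,-1),$$

so $|q_t(-1)|>q_*$. For $h=0$ all of this holds for every $\eta$, which proves the last assertion. ∎

## 5 Conclusion

Both formulas of de Oliveira and Fontanari come from the identity (10), which compares the stabilities with independent variables. Their saddle-point parameters have a plain meaning. The parameters $\mu$, $x$ and $y$ are the shifts of those variables, while $\nu$ and $z$ are multipliers for the energy and the overlap. When the stationarity equations have several solutions, the one with the largest value is the correct one.

The pair formula concerns identical optima, as it does in [7], and we have shown that equal magnetization is the only symmetry that must be imposed. The restriction is unnecessary for $h=0$, and for any $h$ it does not affect the exponent of the second moment. For $h>0$ and a prescribed overlap we make no claim about pairs with different magnetizations.

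Theorem 3 proves that the jump exists for $p\ge3$ and small $h$, and at $h=0$ its lower bound $q_*$ increases to $1$ with $p$. It does not determine where the jump occurs or whether it ends at $|q_t|<1$. The finer findings of [7], such as the position $\epsilon\approx-0.792$ for $p=3$, the monotonicity of the jump in $p$ and $h$, and its disappearance at a finite field, are numerical evaluations of (17) and are not proved here.
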